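# Between √T and T^{2/3}: Online Probing with Analytic Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks whether *online probing*, in which a learner pays for every feature it reads, has regret rates strictly between $\sqrt T$ and $T^{2/3}$. We consider linear predictors, free labels and features in a Euclidean ball (more generally, an $\ell_p$ ball with $p\le2$). We study the best exponent of $T$ attainable with a factor polynomial in the dimension, and show that it is governed by the complex singularities of the loss. For two broad families of convex losses, the exponent is $1/2$ for all weight bounds exactly when the loss is entire. It is below $2/3$ for all weight bounds exactly when the loss is real-analytic. For the logistic loss with weights of norm at most $B$, the exponent is $1/2$ when $B\le\pi$, lies strictly between $1/2$ and $2/3$ when $B>60$, and equals $2/3-\Theta(1/B)$.

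## 1 Introduction

We study the free-label online probing problem of Zolghadr, Bartók, Greiner, György and Szepesvári (2013), with linear predictors. Fix $p\in[1,2]$, its conjugate exponent $p^*$, and $B>0$. An oblivious adversary chooses examples $(x_t,y_t)\in\mathbb R^d\times\mathcal Y$ with $\|x_t\|_p\le1$. Feature $i$ has a known price $c_i\ge0$, and we write $c(S)=\sum_{i\in S}c_i$. At the start of round $t$ the learner selects a set $S_t\subset[d]$. It sees $(x_{t,i})_{i\in S_t}$, predicts $\hat y_t\in[-B,B]$ by any rule it likes, and then sees $y_t$. With $\mathrm s(w)$ denoting the support of $w$, its regret is

$$R_T=\sum_{t=1}^T\{\ell(\hat y_t,y_t)+c(S_t)\}-\inf_{\|w\|_{p^*}\le B}\sum_{t=1}^T\{\ell(\langle w,x_t\rangle,y_t)+c(\mathrm s(w))\}.$$

Let $R^*(d,T)$ be the minimax expected regret, maximized over prices with $\|c\|_1\le1$.

For the quadratic loss, Zolghadr et al. obtain regret $\tilde{\mathcal O}(\sqrt{\mathrm{poly}(d)T})$. For a general Lipschitz loss, their results offer a choice between $\tilde{\mathcal O}(\sqrt{d2^dT})$ and, by occasionally buying everything, $\tilde{\mathcal O}(d^{1/3}T^{2/3})$. A clinic that fits a logistic model to a hundred optional tests can use only the second bound. Is that rate necessary, can $\sqrt T$ be recovered, or is the truth in between? To make the question precise, define the *regret exponent*

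$$\alpha(B)=\inf\{\alpha:\ \text{there are } C,K \text{ such that } R^*(d,T)\le Cd^KT^\alpha\text{ for all }d,T\}.$$

Throughout, unspecified constants may depend on the loss, $B$ and $p$, but not on $d$ or $T$.

We call a loss *admissible* if it has one of the following forms, with $\varphi:\mathbb R\to[0,\infty)$.

- *Margin losses:* $\ell(a,y)=\varphi(ya)$ and $\mathcal Y=\{\pm1\}$. Here $\varphi$ is continuously differentiable, $\varphi'<0$, and $\varphi$ is strongly convex on every bounded interval.
- *Residual losses:* $\ell(a,y)=\varphi(a-y)$ and $\mathcal Y=[-B,B]$. Here $\varphi$ is convex, $\varphi(0)=0$, and $\varphi(z)\ge\kappa_0|z|^s$ on $[-1,1]$ for some $\kappa_0,s>0$.

We let $M\ge1$ bound the loss on $[-B,B]\times\mathcal Y$, and let $L$ be a Lipschitz constant in $a$ on this set.

In Section 2 we show that the gap $2/3-\alpha(B)$ measures how far the loss extends into the complex plane. A holomorphic extension to distance $\theta B$ gives regret $\tilde{\mathcal O}(\sqrt d\,T^{(2-\theta)/(3-\theta)})$ for $\theta<1$, and $\tilde{\mathcal O}(\sqrt{dT})$ for $\theta>1$ (Theorem 2.2). Conversely, an exponent of $2/3-\delta$ forces an extension to a distance proportional to $\delta$ (Theorem 2.3). These results classify all admissible losses (Corollary 2.1). In Section 3 we treat the logistic loss, for which

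$$\frac{2B-60}{3B-60}\le\alpha(B)\le\frac{2B-\pi}{3B-\pi}\qquad(B\ge60).$$

The proofs are in the appendix.

### 1.1 Related Work

The closest work is Zolghadr et al. (2013). To our knowledge, their two bounds are the best published ones for the logistic, exponential and absolute losses in this model. Their exponential lower bound concerns parity functions rather than linear predictors. Our algorithm extends their estimator for the quadratic loss to arbitrary degree and combines it with a revealing action (Cesa-Bianchi et al., 2006).

Cesa-Bianchi et al. (2010) use power series to estimate analytic losses when independent noisy copies of each example are available. Splitting a function into a polynomial, estimated without bias, and a small remainder is classical in functional estimation (Lepski et al., 1999). With a fixed number of observable attributes, Bullins et al. (2016) prove impossibility results for the absolute and hinge losses, using distributions that agree on all small sets of attributes. We use such distributions too. Our learner, however, may buy any set and predict nonlinearly, so the prices and the data must make these options unprofitable. Foster et al. (2016) and Cao et al. (2026) study online linear regression with a hard feature budget. Merlis et al. (2025) and Kim et al. (2026) study stochastic linear and logistic regression in which payments reduce feature noise.

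For feedback graphs (Mannor and Shamir, 2011), Kocák and Carpentier (2023) show that the minimax regret on a large graph involves both $\sqrt T$ and $T^{2/3}$ terms. The information-theoretic step of our lower bound rests on the same trade-off. Finite partial-monitoring games have no rates between these two (Bartók et al., 2014), while games with infinitely many outcomes can be constructed to have them (Lattimore, 2022). Our intermediate exponents arise differently: each fixed dimension has regret $\tilde{\mathcal O}(\sqrt T)$, and the new rates appear when $d$ is of order $\ln T$.

Finally, our converse is inspired by the theorem of Beurling (1970) that a function whose $m$th differences are $\mathcal O(\rho^m)$, with $\rho<2$, is analytic. We do not invoke that theorem. We prove a quantitative counterpart for Hoeffding decompositions, ending with Bernstein's classical passage from polynomial approximation to analyticity.

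## 2 Probing with General Losses

We first give an algorithm for losses that are close to a polynomial with small coefficients. We then specialize to analytic losses and show that analyticity is necessary.

### 2.1 The Case of Nearly Polynomial Losses

Suppose that for all $|a|\le B$ and $y\in\mathcal Y$,

$$\ell(a,y)=\sum_{k=0}^Kb_k(y)(a/B)^k+r(a,y),\qquad\sum_k|b_k(y)|\le A,\qquad|r(a,y)|\le\varepsilon,\tag{1}$$

where $A\ge\max\{1,\varepsilon\}$.

For each $S\subset[d]$, take a $1/(LT)$-net in $\|\cdot\|_{p^*}$ of the feasible weights supported in $S$. The usual volume bound gives such a net with at most $(1+2BLT)^{|S|}$ points. Their union $\mathcal W'$ satisfies

$$\ln|\mathcal W'|\le H\doteq d\ln(2+2BLT).$$

Restricting the competitor to $\mathcal W'$ changes the regret by at most $1$.

The learner draws $W_t$ from a distribution $P_t$ on $\mathcal W'$. It buys all features with probability $\gamma$, and $\mathrm s(W_t)$ otherwise. For a tuple $\mathbf i\in[d]^k$, write $v_{\mathbf i}=v_{i_1}\cdots v_{i_k}$, and write $\mathbf i\subset S$ if all its entries lie in $S$. The tuple is observed with probability

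$$q_t(\mathbf i)=\gamma+(1-\gamma)P_t\{w:\mathbf i\subset\mathrm s(w)\}.$$

We estimate $(\langle w,x_t\rangle/B)^k$ by

$$Z_{t,k}(w)=\sum_{\mathbf i\in[d]^k}\frac{(w/B)_{\mathbf i}\,(x_t)_{\mathbf i}\,\mathbb 1\{\mathbf i\subset S_t\}}{q_t(\mathbf i)},\qquad Z_{t,0}=1.$$

**Lemma 2.1.** *Let $\mathbb E_t$ denote expectation given the past. For every $k$ and $w$, we have $\mathbb E_tZ_{t,k}(w)=(\langle w,x_t\rangle/B)^k$ and $|Z_{t,k}(w)|\le1/\gamma$. Moreover,*

$$\sum_{w\in\mathcal W'}P_t(w)\,\mathbb E_tZ_{t,k}(w)^2\le1.$$

The last bound depends on neither $d$ nor $k$. The argument of Zolghadr et al. (2013, Lemma A.2.2), applied at degree $k$, gives $d^{k/2}$ in the Euclidean case. That would not suffice, because we need degrees of order $\ln T$.

---

**Algorithm 1** PolyExp3

**Parameters:** $\eta>0$, $0<\gamma\le1$, a decomposition (1).
**Initialization:** $P_1$ is uniform on $\mathcal W'$.

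For $t=1,\dots,T$:

1. Draw $W_t\sim P_t$ and, independently, $\xi_t\sim\mathrm{Bernoulli}(\gamma)$.
2. Buy $S_t=[d]$ if $\xi_t=1$, and $S_t=\mathrm s(W_t)$ otherwise.
3. Predict $\langle W_t,x_t\rangle$ and observe $y_t$.
4. Set $P_{t+1}(w)\propto P_t(w)e^{-\eta\tilde\ell_t(w)}$, where
$$\tilde\ell_t(w)=c(\mathrm s(w))+\sum_kb_k(y_t)Z_{t,k}(w)+\frac{\xi_t}\gamma\,r(\langle w,x_t\rangle,y_t).$$

---

**Theorem 2.1.** *Under (1),*

$$R^*(d,T)\le(M+8)\left(A\sqrt{HT}+H^{1/3}(\varepsilon T)^{2/3}\right)+1.$$

Only the remainder is charged at the rate $T^{2/3}$. Raising the degree reduces $\varepsilon$ but may increase $A$, and balancing the two produces intermediate exponents.

### 2.2 The Case of Analytic Losses

Let $\mathcal E_\theta\subset\mathbb C$ be the open ellipse with foci $\pm B$ and semi-minor axis $\theta B$.

**Theorem 2.2.** *Suppose that the functions $\ell(\cdot,y)$ have holomorphic extensions to $\mathcal E_\theta$ that are bounded uniformly in $y$. Then*

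$$R^*(d,T)=\begin{cases}\mathcal O\left(\sqrt{d\ln(2T)}\;T^{(2-\theta)/(3-\theta)}\right),&0<\theta<1,\\[2pt]\mathcal O\left(\sqrt{dT\ln(2T)}\right),&\theta>1.\end{cases}$$

The next theorem shows that any algorithm needs such an extension in order to improve on the exponent $2/3$.

**Theorem 2.3.** *For every admissible loss, $1/2\le\alpha(B)\le2/3$. Suppose that $\delta=2/3-\alpha(B)$ is positive. Then for every label $y$ and every $a_0\in(-B,B)$, the function $\ell(\cdot,y)$ extends holomorphically to the disc with center $a_0$ and radius*

$$\delta\,(B-|a_0|)/20000.$$

The two theorems give the following classification, for every $p\in[1,2]$.

**Corollary 2.1.** *Let the loss be admissible.*

1. *If $\varphi$ is the restriction of an entire function, then for every $B$ we have $\alpha(B)=1/2$ and $R^*(d,T)=\mathcal O(\sqrt{dT\ln(2T)})$.*
2. *If $\varphi$ is real-analytic but not entire, then $2/3-C_\varphi/B\le\alpha(B)<2/3$ for every $B$, with $C_\varphi$ independent of $B$. If $\varphi$ also extends holomorphically to a strip around $\mathbb R$, then $\alpha(B)=2/3-\Theta(1/B)$ as $B\to\infty$.*
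3. *If $\varphi$ is not analytic at some $a_0\in\mathbb R$, then $\alpha(B)=2/3$ for every $B>|a_0|$.*

The first class contains the quadratic loss, the exponential loss and the LINEX loss $e^z-z-1$. The second contains the logistic, log-cosh and pseudo-Huber losses. The third contains the absolute, pinball and Huber losses. It also contains infinitely differentiable losses, so smoothness alone does not lower the exponent.

## 3 Probing with the Logistic Loss

The function $\varphi(a)=\ln(1+e^{-a})$ is holomorphic for $|\mathrm{Im}\,a|<\pi$ and singular at $\pm i\pi$. An explicit computation gives a much better constant than Theorem 2.3.

**Theorem 3.1.** *For the logistic loss, $\alpha(B)=1/2$ when $B\le\pi$. Moreover,*

$$\alpha(B)\le\frac{2B-\pi}{3B-\pi}\quad(B\ge\pi),\qquad\qquad\alpha(B)\ge\frac{2B-60}{3B-60}\quad(B\ge60).$$

*In particular, $1/2<\alpha(B)<2/3$ for every $B>60$.*

The lower bound uses only $d=\Theta(\ln T)$ features. At these dimensions and horizons, the two exponents bound the minimax regret itself, up to a factor $T^{o(1)}$. It also follows that for $B>60$, no bound $C(d)\sqrt T\,\mathrm{polylog}(T)$ can hold with $C(d)=e^{o(d)}$.

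## 4 Conclusions

With free labels and linear predictors, online probing has infinitely many regret exponents between $1/2$ and $2/3$, and logistic regression already exhibits them. The distance of the exponent from $2/3$ is controlled, from both sides, by the region in which the loss is holomorphic.

We determine this distance for the logistic loss only up to a constant factor. In particular, we locate the weight bound at which the exponent leaves $1/2$ only within $[\pi,60]$. Our lower bounds do not cover the hinge loss, which is not admissible. Like the algorithms of Zolghadr et al., PolyExp3 takes time exponential in $d$.

# Appendix

## A.1 General Losses: Upper Bounds

**Proof of Lemma 2.1.** Drop the index $t$ and put $v=w/B$. Unbiasedness follows from $\mathbb E\,\mathbb 1\{\mathbf i\subset S\}=q(\mathbf i)$. Since $q\ge\gamma$, Hölder's inequality gives $|Z_k|\le(\sum_j|v_jx_j|)^k/\gamma\le1/\gamma$.

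By the Cauchy–Schwarz inequality (with $0^0=1$),

$$Z_k(w)^2\le\Big(\sum_{\mathbf i}v_{\mathbf i}^2|x_{\mathbf i}|^{2-p}\Big)\Big(\sum_{\mathbf i}\frac{|x_{\mathbf i}|^p\,\mathbb 1\{\mathbf i\subset\mathrm s(w)\}\,\mathbb 1\{\mathbf i\subset S\}}{q(\mathbf i)^2}\Big).$$

The first factor equals $(\sum_jv_j^2|x_j|^{2-p})^k$. As $2/p^*+(2-p)/p=1$, Hölder's inequality bounds it by $(\|v\|_{p^*}^2\|x\|_p^{2-p})^k\le1$.

In the second factor, take expectations over $S$ and an independent $w\sim P$. Since $P\{w:\mathbf i\subset\mathrm s(w)\}\le q(\mathbf i)$, the result is at most $\sum_{\mathbf i}|x_{\mathbf i}|^p=\|x\|_p^{pk}\le1$. ∎

**Proof of Theorem 2.1.** Set

$$\gamma=A\sqrt{H/T}+(\varepsilon^2H/T)^{1/3},\qquad\eta=\frac H{2\gamma T}.$$

The claimed bound is $(M+8)\gamma T+1$. If $\gamma>1$, buying nothing has regret at most $MT$, which suffices. Otherwise we run Algorithm 1.

By Lemma 2.1, $\tilde\ell_t(w)$ is an unbiased estimate of $\ell(\langle w,x_t\rangle,y_t)+c(\mathrm s(w))$, and

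$$\eta\tilde\ell_t(w)\ge-\frac{2\eta A}\gamma=-\frac{AH}{\gamma^2T}\ge-1.$$

The standard exponential-weights argument, using $e^{-v}\le1-v+v^2$ for $v\ge-1$, therefore gives for each $w'\in\mathcal W'$

$$\sum_{t,w}P_t(w)\tilde\ell_t(w)-\sum_t\tilde\ell_t(w')\le\frac H\eta+\eta\sum_{t,w}P_t(w)\tilde\ell_t(w)^2.$$

By Minkowski's inequality and Lemma 2.1,

$$\sum_wP_t(w)\,\mathbb E_t\tilde\ell_t(w)^2\le(1+A+\varepsilon/\sqrt\gamma)^2\le8A^2+2\varepsilon^2/\gamma.$$

Buying everything adds at most $\gamma T$ in expectation, and discretization adds at most $1$. Hence

$$\mathbb E[R_T]\le2\gamma T+\frac{4A^2H}\gamma+\frac{\varepsilon^2H}{\gamma^2}+\gamma T+1\le8\gamma T+1.\qquad∎$$

**Proof of Theorem 2.2.** We use Bernstein's bound (Trefethen, 2013, Theorem 8.1). If a function is holomorphic and bounded by $M'$ in the open ellipse with foci $\pm1$ and semi-minor axis $\sinh\omega$, then its $j$th Chebyshev coefficient has modulus at most $2M'e^{-\omega j}$.

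Put $\omega_0=\operatorname{arsinh}1=\ln(1+\sqrt2)$. The absolute values of the coefficients of the Chebyshev polynomial $\mathsf T_j$ sum to $|\mathsf T_j(i)|\le e^{\omega_0j}$. Truncating the Chebyshev series of $z\mapsto\ell(Bz,y)$ at degree $K$ thus gives (1) with

$$A=\mathcal O\Big(\sum_{j\le K}e^{(\omega_0-\omega)j}\Big),\qquad\varepsilon=\mathcal O(e^{-\omega K}),$$

for any fixed $0<\omega\le\operatorname{arsinh}\theta$.

If $\theta>1$, take $\omega>\omega_0$. Then $A=\mathcal O(1)$ for all $K$. Choose $K$ so that $\varepsilon\le1/T$, and apply Theorem 2.1.

If $\theta<1$, concavity of $\operatorname{arsinh}$ on $[0,1]$ allows $\omega=\theta\omega_0$. With $K=\lceil\ln T/(\omega_0(6-2\theta))\rceil$ we get

$$A=\mathcal O\big(T^{(1-\theta)/(6-2\theta)}\big),\qquad\varepsilon=\mathcal O\big(T^{-\theta/(6-2\theta)}\big).$$

Both $A\sqrt T$ and $(\varepsilon T)^{2/3}$ are then $\mathcal O(T^{(2-\theta)/(3-\theta)})$, and Theorem 2.1 applies again. ∎

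## A.2 General Losses: Lower Bounds

All lower bounds use i.i.d. examples. The *cost* of a round is its loss plus the price paid. The expected regret is at least the learner's expected total cost minus that of any fixed feasible $w$.

### A.2.1 Making a Prediction Optimal

**Lemma A.2.1.** *Fix an admissible loss, a label $y_0$ and a compact interval $I\subset(-B,B)$. There are $\eta_0,\kappa,s>0$ and label distributions $\nu_a$, measurable in $a\in I$, such that $\nu_a(\{y_0\})\ge\eta_0$ and*

$$\mathbb E_{Y\sim\nu_a}[\ell(b,Y)-\ell(a,Y)]\ge\kappa|b-a|^s\qquad(a\in I,\ |b|\le B).\tag{2}$$

*Proof.* For a margin loss, let $\nu_a(\{1\})=\varphi'(-a)/(\varphi'(a)+\varphi'(-a))$. Both labels have probability bounded away from zero on $I$. The expected loss has derivative zero at $a$, so strong convexity gives (2) with $s=2$.

For a residual loss, let $\psi$ be the right derivative of $\varphi$, except that $\psi(0)=0$. Let $y'=B$ if $a\ge y_0$, and $y'=-B$ otherwise. The subgradients $\psi(a-y_0)$ and $\psi(a-y')$ have nonpositive product. On $I$, the first is bounded and the second is bounded away from zero. Give $y_0$ the probability

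$$\frac{|\psi(a-y')|}{|\psi(a-y')|+|\psi(a-y_0)|},$$

and give $y'$ the rest. Under this law, zero is a subgradient of the expected loss at $a$, so $a$ is a minimizer. Let $\nu_a$ be the equal mixture of this law and the point mass at $a$. The left side of (2) is then at least $\varphi(b-a)/2$. By convexity, the growth condition on $\varphi$ extends to $[-2B,2B]$ with a smaller constant. ∎

**Lemma A.2.2.** *For every admissible loss, $R^*(2,T)=\Omega(\sqrt T)$.*

*Proof.* Let $x=(1/2,\pm1/2)$, where the sign is positive with probability $\vartheta$. Given the sign, draw the label from $\nu_{\pm B/2}$. The first feature is free.

With the second feature, the best prediction rule is $w=(0,B)$. Without it, convexity shows that the best rule is a constant $b\in[-B/2,B/2]$, realized by $w=(2b,0)$. Let $v(\vartheta)$ be the reduction in expected loss due to the second feature. As a minimum of uniformly bounded affine functions, $v$ is concave and continuous. By (2), $v(0)=0$ and $v>0$ on $(0,1)$. Hence there is a small $\vartheta_0>0$ such that $v(\vartheta_0)\le1$ and the slopes of $v$ near $\vartheta_0$ exceed a positive constant.

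Price the second feature at $v(\vartheta_0)$, and for large $T$ consider $\vartheta=\vartheta_0\pm T^{-1/2}$. Every decision has nonnegative expected excess cost. The excess is $\Omega(T^{-1/2})$ for not buying under the larger value, and for buying under the smaller one. The laws of the complete sequences have Kullback–Leibler divergence $\mathcal O(1)$. By the Bretagnolle–Huber inequality, the two probabilities of a wrong purchase sum to $\Omega(1)$ in every round. Summing over rounds proves the claim. ∎

### A.2.2 From High-Order Interactions to Regret

Fix a label $y_0$, an integer $n\ge2$, and numbers $0<\rho\le B/n$, $\beta>1$ and $0<\lambda\le1/4$. Let $\mu$ be the uniform distribution on either $[-1,1]$ or $\{\pm1\}$. For an integer $m$, let $Z\sim\mu^m$ and put

$$h=\rho/m,\qquad N=\beta^m,\qquad F_u(z)=\ell\Big(u+h\sum_{j=1}^mz_j,\ y_0\Big).$$

**Lemma A.2.3.** *Let the loss be admissible. Suppose that for infinitely many $m$ there are $|u|\le B-n\rho$, $k\in[m]$ and a function $g$ such that*

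- *(a) $\mathbb P(\mathrm{Binomial}(m,1/n)\ge k)\le1/N$;*
- *(b) $\mathbb E[g(Z)\mid Z_J]=0$ for every $J\subset[m]$ with $|J|<k$;*
- *(c) $\mathbb Eg(Z)^2\le1$ and $|g|\le N^{3/4}$;*
- *(d) $\mathbb E[g(Z)F_u(Z)]\ge MN^{-\lambda}$.*

*Then, for all sufficiently large such $m$,*

$$R^*\big(nm+1,\lfloor N^{3-4\lambda}\rfloor\big)\ge m^{-\mathcal O(1)}N^{2-4\lambda}.$$

*Consequently, $\alpha(B)\ge\dfrac{2-4\lambda}{3-4\lambda}\ge\dfrac23-\dfrac{2\lambda}3$.*

*Proof.* We make exponentially many purchases equally good, and then slightly improve one of them.

*Features.* There is a free feature $0$, followed by $m$ blocks of $n$ features. A *transversal* is a set with exactly one feature from each block. We give the learner feature $0$ in every round and omit it when describing purchases.

Let $\vartheta=|u|/B<1$. For $z\in[-1,1]^{nm}$, define

$$x_0=\vartheta^{1/p},\qquad x_i=\Big(\frac{1-\vartheta}{nm}\Big)^{1/p}z_i,$$

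so that $\|x\|_p\le1$. For a transversal $S$, define

$$w^S_0=\operatorname{sign}(u)B\vartheta^{1/p^*},\qquad w^S_i=h\Big(\frac{nm}{1-\vartheta}\Big)^{1/p}\mathbb 1\{i\in S\}.$$

Since $h\le B(1-\vartheta)/(nm)$, we have $|w^S_i|\le B((1-\vartheta)/(nm))^{1/p^*}$, and so $\|w^S\|_{p^*}\le B$. The prediction of $w^S$ is $u+h\sum_{i\in S}z_i$, which lies in $I=[-B+\rho,B-\rho]$.

Apply Lemma A.2.1 to $y_0$ and $I$. Its constants do not depend on $m$. Set

$$\Gamma=\min\{1,\kappa(h/2)^s/2\},\qquad\bar c=\frac\Gamma{nm},\qquad\eta=\min\Big\{\eta_0,\frac{\bar c}{2M}\Big\}.$$

Every feature other than $0$ has price $\bar c$. Thus $\|c\|_1\le1$, and $\bar c,\eta\ge m^{-\mathcal O(1)}$. Also set

$$\tau=N^{-\lambda},\qquad\epsilon=\frac1{16N\tau},\qquad T=\lfloor N^3\tau^4\rfloor.$$

*A reference law.* Under $\mathbb Q$, draw $Z\sim\mu^m$, give all coordinates of $z$ in block $j$ the value $Z_j$, and draw $y\sim\nu_a$ with $a=u+h\sum_jZ_j$. Let $V$ be the expected cost of $w^S$ under $\mathbb Q$. It does not depend on $S$. By (2), no prediction rule has smaller expected loss than $w^S$.

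A purchase that misses block $j$ leads to a prediction $b$ independent of $Z_j$. Then $|b-a|\ge h/2$ with probability at least $1/2$, so by (2) the expected loss rises by at least $\Gamma$. The saving in price is at most $m\bar c\le\Gamma-\bar c$. A purchase that meets all blocks but is not a transversal pays at least $\bar c$ extra. Hence every purchase other than a transversal has expected cost at least $V+\bar c$ under $\mathbb Q$.

*The hard laws.* Since $\nu_a(\{y_0\})\ge\eta$, we can write $\mathbb Q=(1-\eta)\mathbb Q'+\eta\mathbb Q''$, where $\mathbb Q''$ draws $z$ as above and sets $y=y_0$. We replace the component $\mathbb Q''$ in two ways, keeping $y=y_0$ in it.

- In $\mathbb P_0$, it is replaced by $z\sim\mu^{nm}$.
- In $\mathbb P_S$, for a transversal $S$, it is replaced by the law with density $1-\epsilon g(z_S)$ with respect to $\mu^{nm}$. The coordinates of $z_S$ are ordered by block.

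This is a valid density, because $\mathbb Eg=0$ and $\epsilon|g|\le1/16$. The following statements hold for every prediction rule.

1. Under $\mathbb P_0$ and every $\mathbb P_S$, a purchase other than a transversal has expected cost at least $V+\bar c/2$. Indeed, these laws are within total variation distance $\eta$ of $\mathbb Q$, and $\eta M\le\bar c/2$.
2. For a transversal $R$, the pair $(z_R,y)$ has the same law under $\mathbb P_0$ and $\mathbb Q$. So buying $R$ costs at least $V$ under $\mathbb P_0$, and $w^R$ costs exactly $V$.
3. If $R$ is a transversal with $|R\cap S|<k$, then by (b), $(z_R,y)$ has the same law under $\mathbb P_S$ and $\mathbb P_0$.
4. Under $\mathbb P_S$, every transversal costs at least $V-\eta\epsilon M$, since $\mathbb E|g|\le1$. By (d), $w^S$ costs at most $V-\eta\epsilon M\tau$.

Fix a learner. Let $n_\times$ count the rounds in which it does not buy a transversal. Let $n_S$ count the rounds in which it buys a transversal $R$ with $|R\cap S|\ge k$. The four statements give

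$$\mathbb E_0[R_T]\ge\frac{\bar c}2\,\mathbb E_0[n_\times],\qquad\mathbb E_S[R_T]\ge\eta\epsilon M\big(\tau T-\mathbb E_S[n_S]\big).\tag{3}$$

*Information.* If $\mathbb E_0[n_\times]\ge N^2\tau^4$, the first inequality in (3) gives the required bound. Assume the contrary.

By joint convexity of the divergence and the inequality $-\ln(1-v)\le v+v^2$ for $|v|\le1/2$, a complete example has $\mathrm{KL}(\mathbb P_0\|\mathbb P_S)\le\epsilon^2$. By statement 3 and the chain rule, the divergence between the laws of the learner's transcript is at most $\epsilon^2\,\mathbb E_0[n_\times+n_S]$.

Now average over a uniformly random transversal $S$. For each transversal $R$, the size $|R\cap S|$ is $\mathrm{Binomial}(m,1/n)$. By (a), the average of $\mathbb E_0[n_S]$ is at most $T/N\le N^2\tau^4$. The average divergence is therefore at most $2\epsilon^2N^2\tau^4=\tau^2/128$. By the inequalities of Pinsker and Jensen, the average total variation distance is at most $\tau/16$.

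For large $m$ we have $1/N\le\tau/16$, so the average of $\mathbb E_S[n_S]$ is at most $\tau T/8$. By (3), some $S$ satisfies

$$\mathbb E_S[R_T]\ge\frac{\eta\epsilon M\tau T}2=\frac{\eta MT}{32N}\ge\frac{\eta M}{64}N^2\tau^4.$$

This proves the bound on $R^*$. Since the dimension is linear in $m$ and $N$ is exponential in $m$, the bound on $\alpha(B)$ follows. ∎

### A.2.3 From Small Regret to Analyticity

**Proof of Theorem 2.3.** Lemma A.2.2 gives $\alpha(B)\ge1/2$. Theorem 2.1 with the zero polynomial and $A=\varepsilon=M$ gives $\alpha(B)\le2/3$.

Now let $0<\delta\le1/6$ be as in the statement. Put $f=\ell(\cdot,y)$ and $D=B-|a_0|$. We use the setting of Section A.2.2 with

$$y_0=y,\qquad n=1024,\qquad\rho=\frac D{2n},\qquad N=16^m,\qquad\lambda=\delta,$$

and with $\mu$ uniform on $[-1,1]$. Every $u$ with $|u-a_0|\le D/2$ satisfies $|u|\le B-n\rho$.

*Step 1: high-order interactions are small.* The Hoeffding components of $F_u$ are

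$$F_{u,J}=\sum_{J'\subset J}(-1)^{|J\setminus J'|}\,\mathbb E[F_u\mid Z_{J'}],\qquad J\subset[m].$$

They are orthogonal and sum to $F_u$. Moreover, $\mathbb E[F_{u,J}\mid Z_{J'}]=0$ unless $J\subset J'$. Let

$$G_u=\sum_{|J|>m/2}F_{u,J},\qquad\sigma_m(u)^2=\mathbb EG_u(Z)^2.$$

Then $|G_u|\le\sum_J2^{|J|}M=3^mM$.

Suppose that $\sigma_m(u)\ge M16^{-\delta m}$. Take $g=G_u/\sigma_m(u)$ and $k=\lfloor m/2\rfloor+1$. Condition (a) holds because the binomial tail is at most $2^mn^{-m/2}=16^{-m}$. Conditions (b) and (d) follow from the properties just listed. Condition (c) holds because $\mathbb Eg^2=1$ and $|g|\le(3\cdot16^{1/6})^m\le8^m$.

If this happened for infinitely many $m$, Lemma A.2.3 would give $\alpha(B)\ge2/3-2\delta/3$, a contradiction. Hence, for all large $m$,

$$\sigma_m(u)\le M16^{-\delta m}\qquad\text{whenever }|u-a_0|\le D/2.\tag{4}$$

*Step 2: approximation by a smooth function.* Define the operators

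$$(Uf)(v)=\frac1{2h}\int_{v-h}^{v+h}f,\qquad\mathcal K=U^2,$$

and the function

$$f_m=\sum_{j\le m/2}\binom mj(\mathrm{Id}-\mathcal K)^j\mathcal K^{m-j}f.$$

Put $r=\rho/25$ and consider $|v-a_0|\le r$. All arguments of $f$ that occur below lie in $[-B,B]$.

Evaluate $\mathbb E[F_u\mid Z_{J'}=z_{J'}]$ at $u=v-h\sum_jz_j$. The result is

$$\mathbb Ef\Big(v+h\sum_{j\notin J'}(Z_j-z_j)\Big),$$

and its average over $z\sim\mu^m$ is $\mathcal K^{m-|J'|}f(v)$. The same substitution and averaging thus turn $F_{u,J}(z)$ into $(\mathrm{Id}-\mathcal K)^{|J|}\mathcal K^{m-|J|}f(v)$. Summing over $|J|>m/2$ and using the binomial theorem, we obtain

$$f(v)-f_m(v)=\mathbb E\big[G_{v-h\sum_jZ_j}(Z)\big].$$

We have $|h\sum_jZ_j|\le\rho$ and $r+\rho\le D/2$. Jensen's inequality, a change of variable for each fixed $Z$, and (4) now give

$$\int_{a_0-r}^{a_0+r}(f-f_m)^2\,dv\le\int_{a_0-D/2}^{a_0+D/2}\sigma_m(u)^2\,du\le DM^2\,16^{-2\delta m}.\tag{5}$$

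*Step 3: approximation by a polynomial.* Each term of $f_m$ contains the factor $U^m$, since $2(m-j)\ge m$. Also,

$$(Uf)'(v)=\frac{f(v+h)-f(v-h)}{2h}.$$

So each copy of $U$ absorbs one derivative, at the cost of a factor $1/h$ in the supremum norm. Each factor $\mathrm{Id}-\mathcal K$ costs at most $2$. Hence $f_m$ is $m$ times continuously differentiable, with $|f_m^{(m)}|\le3^mMh^{-m}$ on $[a_0-r,a_0+r]$.

On this interval, the Taylor polynomial of $f_m$ of degree $m-1$ at $a_0$ has error at most

$$\frac{M(3r/h)^m}{m!}\le M\Big(\frac{3er}\rho\Big)^m\le M3^{-m}\le M16^{-\delta m}.$$

Together with (5), this shows that $\zeta\mapsto f(a_0+r\zeta)$ is within $\mathcal O(16^{-\delta m})$, in $L^2[-1,1]$, of a polynomial of degree less than $m$.

*Step 4: extension.* Let $\mathsf P_m$ be the Legendre polynomials. By Step 3, the coefficient of $f(a_0+r\,\cdot)$ on the orthonormal function $\sqrt{m+1/2}\,\mathsf P_m$ is $\mathcal O(16^{-\delta m})$. Since $|\mathsf P_m|\le1$ on $[-1,1]$, the Legendre series converges uniformly there, and its sum is $f(a_0+r\,\cdot)$.

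Laplace's formula

$$\mathsf P_m(\zeta)=\frac1\pi\int_0^\pi\big(\zeta+\sqrt{\zeta^2-1}\,\cos t\big)^m\,dt$$

gives $|\mathsf P_m(\zeta)|\le(|\zeta|+\sqrt{1+|\zeta|^2})^m\le e^{m|\zeta|}$ for complex $\zeta$. The series therefore converges locally uniformly for $|\zeta|<\delta\ln16$. This extends $f$ holomorphically to a disc around $a_0$ of radius

$$r\delta\ln16=\frac{\delta D\ln16}{51200}\ge\frac{\delta D}{20000}.\qquad∎$$

**Proof of Corollary 2.1.** We have $\varphi=\ell(\cdot,1)$ for a margin loss and $\varphi=\ell(\cdot,0)$ for a residual loss. Part 3 thus follows from Theorem 2.3. Part 1 follows from Theorem 2.2 with $\theta=2$ and Lemma A.2.2.

For part 2, $\varphi$ extends holomorphically to a neighborhood of $[-2B,2B]$. By compactness, Theorem 2.2 applies with some $\theta>0$, so $\alpha(B)<2/3$. The Taylor series of $\varphi$ at $0$ has a finite radius of convergence $r_0$, since otherwise the identity theorem would make $\varphi$ entire. Theorem 2.3 at $a_0=0$ gives $2/3-\alpha(B)\le20000\,r_0/B$.

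Finally, suppose that $\varphi$ is holomorphic for $|\mathrm{Im}\,a|<b$. For $B\ge b$, Theorem 2.2 applies with $\theta=b/(2B)$ and gives $2/3-\alpha(B)\ge\theta/9=b/(18B)$. ∎

## A.3 The Logistic Loss

We prove Theorem 3.1.

### A.3.1 Upper Bound

Theorem 2.2 applies to every $\theta<\min\{1,\pi/B\}$. Letting $\theta$ increase to this value gives $\alpha(B)\le1/2$ for $B\le\pi$, and $\alpha(B)\le(2B-\pi)/(3B-\pi)$ for $B\ge\pi$. Lemma A.2.2 gives equality in the first case.

### A.3.2 Lower Bound

Let $B\ge60$ and let $m$ be even. We apply Lemma A.2.3 with $\mu$ uniform on $\{\pm1\}$ and

$$y_0=1,\quad n=2,\quad\rho=B/2,\quad u=0,\quad k=m,\quad N=2^m,\quad\lambda=15/B.$$

Take $g(z)=\pm\prod_jz_j$, with the sign chosen so that $\mathbb E[gF_0]\ge0$. Conditions (a), (b) and (c) are immediate, so only (d) remains.

The function $\varphi''$ is the logistic density, whose characteristic function is $\pi\zeta/\sinh(\pi\zeta)$. Fourier inversion and two integrations give

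$$\varphi(a)=\ln2-\frac a2+\int_0^\infty\frac{1-\cos(a\zeta)}{\zeta\sinh(\pi\zeta)}\,d\zeta.$$

For even $m\ge2$, the product $\prod_jZ_j$ is orthogonal to affine functions of $Z$, and

$$\mathbb E\Big[\prod_jZ_j\,\cos\Big(\zeta h\sum_jZ_j\Big)\Big]=(-1)^{m/2}\sin^m(h\zeta).$$

Therefore

$$\mathbb E[gF_0]=\int_0^\infty\frac{\sin^m(h\zeta)}{\zeta\sinh(\pi\zeta)}\,d\zeta,$$

and the integrand is nonnegative.

Put $\zeta_0=\pi/(2h)=\pi m/B$. For large $m$ and $\zeta\in[\zeta_0-1,\zeta_0]$, we have $\sin^m(h\zeta)\ge\cos^mh\ge1/2$ and $\zeta\sinh(\pi\zeta)\le\zeta_0e^{\pi\zeta_0}/2$. Restricting the integral to this interval yields

$$\mathbb E[gF_0]\ge\frac B{\pi m}\,e^{-\pi^2m/B}.$$

Since $\pi^2<15\ln2$, the right side exceeds $M2^{-15m/B}=MN^{-\lambda}$ for all large even $m$. This is (d). Lemma A.2.3 now gives

$$\alpha(B)\ge\frac{2-60/B}{3-60/B}=\frac{2B-60}{3B-60}.\qquad∎$$
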